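# When the Remedy Fails: An Exponential Lower Bound for Variable Elimination in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable elimination turns certain saddle points into local maxima, and Gan et al. (2025) propose this as the reason it finds better minima than joint optimization. We determine how far this explanation extends for their main example, matrix factorization, when the squared error is replaced by a smooth loss with restricted isometry constant $\delta$. For search rank $r$ and target rank $r_*$, the threshold is $\delta_*=1/(1+\sqrt{r_*/r})$. For every $\delta>\delta_*$ we construct $d\times d$ problems whose reduced landscape is the ideal one of Gan et al., up to a diffeomorphism and an increasing change of values. These problems have no spurious local minima. Nevertheless, every algorithm that works on the reduced problem needs $e^{\Omega(d)}$ queries, even with randomization and exact derivatives of all orders. Joint gradient descent solves the same problems in $O(\log(d/\varepsilon))$ steps, by passing through a saddle point that elimination discards. For $\delta<\delta_*$, $O(\log(1/\varepsilon))$ elimination queries always suffice.

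## 1 Introduction

Many objectives in machine learning are easy to minimize over one block of variables when the other block is fixed. One can then optimize both blocks together (the joint method), or minimize out the easy block and optimize what remains (variable elimination, or VarPro). We compare the two approaches on low-rank factorization.

We first define the problem class. Fix integers $1\le r_*\le r$ and $d\ge r+r_*$, and consider

$$\min_{X,Y\in\mathbb R^{d\times r}}F(X,Y)=f(XY^T).$$

For $0\le\delta<1$, let $\mathcal F(\delta)$ consist of the smooth $f:\mathbb R^{d\times d}\to\mathbb R$ such that $\nabla f(M)=0$ for some $M$ of rank $r_*$ and

$$(1-\delta)\|E\|^2\le\nabla^2f(Z)[E,E]\le(1+\delta)\|E\|^2\quad\text{whenever }\operatorname{rank}Z,\ \operatorname{rank}E\le r+r_*.\tag{1}$$

This is the usual restricted isometry property (RIP) for general losses; see H. Zhang, Bi and Lavaei (2021). It implies

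$$\tfrac{1-\delta}2\|Z-M\|^2\le f(Z)-f(M)\le\tfrac{1+\delta}2\|Z-M\|^2\qquad(\operatorname{rank}Z\le r).\tag{2}$$

If $X$ has full column rank, the inner problem in $Y$ is strongly convex and has a unique solution $Y^*(X)$. The product $Z(S)=XY^*(X)^T$ depends only on the column space $S$ of $X$. The reduced function

$$\varphi(S)=f(Z(S))$$

is therefore defined on the Grassmannian $\mathrm{Gr}(r,d)$.

An **elimination algorithm** chooses subspaces $S\in\mathrm{Gr}(r,d)$ adaptively, and possibly at random. For each one it receives $Z(S)$, together with the value and all derivatives of $f$ at $Z(S)$. It finally outputs a matrix of rank at most $r$. By implicit differentiation, the answers determine all derivatives of $\varphi$ and $Y^*$. The model thus includes gradient, Newton, Gauss–Newton and Levenberg–Marquardt methods on the reduced problem, with any line search, noise or restarts. The inner solver is a black box.

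The basic example is $f(Z)=\frac12\|Z-M\|^2$, for which $\delta=0$ and

$$\varphi(S)=\tfrac12\|(I-P_S)M\|^2.\tag{3}$$

Gan et al. (2025, Section 4) show that the saddles of $F$ with $S$ orthogonal to the columns of $M$ become global maxima of (3). In rank one, (3) has no saddles at all. This is the most favorable case of their theory, and it prompts the following question.

*If elimination produces this ideal landscape, and the inner problem is well conditioned, can it still be much worse than the joint method?*

Put

$$\nu=\sqrt{r/r_*},\qquad\delta_*=\frac{\nu}{1+\nu},$$

so that $\delta_*=1/2$ when $r=r_*$. For every $\delta>\delta_*$ we construct a family in $\mathcal F(\delta)$ with three properties.

1. Its reduced functions have the same stationary points and Hessian inertias as (3), after a change of coordinates (Theorem 1).
2. Every elimination algorithm needs exponentially many queries to reach even $90\%$ relative error (Theorem 2).
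3. Joint gradient descent from a small random start needs logarithmically many steps (Theorem 3).

No such family exists for $\delta<\delta_*$ (Theorem 4).

A second example gives the idea. Let $r=r_*=1$, let $u$ be a unit vector, and consider

$$g(Z)=\tfrac12\|Z-I\|^2-\omega\big(\langle 2uu^T-I,Z\rangle\big),$$

where $\omega$ is convex and vanishes up to a point slightly above $-1$. In high dimension, almost every unit vector $x$ is nearly orthogonal to $u$. Elimination then returns $Z=xx^T$, where the argument of $\omega$ is about $-1$, and learns nothing about $u$. At the origin the argument is $0$, and the gradient does reveal $u$.

For $M=2uu^T$ to be stationary we need $\omega'(2)=1$, so $\omega''$ need only slightly exceed $1/3$. The curvature of $g$ along rank-two directions then lies between about $1/3$ and $1$, which corresponds to $\delta=1/2$. This example has a plateau. We will tilt the plateau into the landscape (3) without giving $u$ away.

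Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $t_+=\max(t,0)$. We write $P_S$ for the orthogonal projector onto $S$. A *frame* is a matrix $U\in\mathbb R^{d\times r_*}$ with orthonormal columns. We put $P_U=UU^T$ and define the overlap $\sigma_U(S)=\operatorname{tr}(P_UP_S)\in[0,r_*]$.

## 2 Related Work and Analysis

Variable projection is due to Golub and Pereyra (1973). Ruhe and Wedin (1980) found that separated and unseparated Gauss–Newton methods have similar local rates. Experiments on matrix factorization show much wider convergence basins for elimination (Okatani and Deguchi, 2007; Hong, Zach and Fitzgibbon, 2017). Gan et al. (2025) explain this through the Schur complement and Hessian inertia, and Dus (2026) studies global convergence through Grassmannian geometry. We know of no earlier lower bound that separates all elimination algorithms from the joint method.

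The number $\delta_*$ is already known as the threshold for the *existence* of spurious local minima. R. Zhang et al. (2018) gave a rank-one example at $\delta=1/2$ on which stochastic gradient descent fails in about $12\%$ of runs. R. Zhang, Sojoudi and Lavaei (2019) proved that $1/2$ is sharp, and H. Zhang, Bi and Lavaei (2021) extended this to general losses and asymmetric factors. R. Zhang (2025) and McRae and Zhang (2026) treat all $r\ge r_*$.

The last two papers are the closest to ours. Their counterexamples subtract the square of one linear functional from $\|Z-M\|^2$; see McRae and Zhang (2026, Example 2). We borrow that functional, extend it from one spurious subspace to the whole orthogonal complement of the target, and replace the square by a one-sided function.

Those examples do not give query lower bounds. A spurious minimum may be avoided by restarting, and a quadratic loss is determined by its derivatives at one point. Our bound holds for every elimination algorithm, starts at the same constant $\delta_*$, and uses instances with no spurious minimum.

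Benign landscapes are known to permit slow optimization in other settings (Du et al., 2017; Furman et al., 2026). Hiding a minimizer at the end of a long random path goes back to Aldous (1983). We reveal one random subspace per query, in the manner of Woodworth and Srebro (2016). That small initialization acts as a spectral method is an idea developed by Stöger and Soltanolkotabi (2021). What is new here is that the hardness is caused by elimination itself, and that the constant at which this becomes possible is determined exactly.

## 3 Main Results

In Sections 3.1–3.4, fix $\delta\in(\delta_*,1)$ and define

$$\gamma=\frac12\Big(\frac1{\delta_*}-\frac1\delta\Big),\qquad\frac1{\delta_1}=\frac1{\delta_*}-\gamma,\qquad\lambda=\frac{\delta_1}{1+\delta_1},\qquad\beta=\frac{\gamma r}{2(1+\nu)}.$$

Since $1/\delta_*=1+1/\nu$, we have

$$0<\gamma<\frac1{2\nu},\qquad\delta_1<\delta,\qquad\lambda<\frac12,\qquad\frac{\gamma\sqrt{rr_*}}4\le\beta<\frac{r_*}4.$$

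### 3.1 Foundations: Hiding the Target from Elimination

**First question.** *Can a loss in $\mathcal F(\delta)$ be independent of its target near most of the points that elimination visits?*

Let $\omega'$ be the convolution of $\tau\mapsto\lambda(\tau+1-\gamma)_+$ with a smooth even probability density that is positive exactly on $(-\gamma/2,\gamma/2)$. Normalize by $\omega(-1)=0$. Then:

- $0\le\omega''\le\lambda$;
- $\omega(\tau)=0$ for $\tau\le-1+\gamma/2$, and $\omega'(\tau)>0$ for larger $\tau$;
- $\omega'(\tau)=\lambda(\tau+1-\gamma)$ for $\tau\ge-1/4$, and in particular $\omega'(1/\delta_*)=1$.

For a frame $U$, define

$$M=(1+\nu)P_U,\qquad D=M-I,\qquad g(Z)=\tfrac12\|Z-I\|^2-r\,\omega\big(\langle D,Z\rangle/r\big).$$

**Proposition 1 (A Blind Region).** *The loss $(1+\delta_1)g$ belongs to $\mathcal F(\delta_1)$ and has target $M$. There are smooth functions $w\ge0$ and $\Theta_0$ on $[0,r_*]$, independent of $U$, such that the inner solution and reduced function of $g$ are*

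$$Z_g(S)=P_S\big(I+w(\sigma)D\big),\qquad g(Z_g(S))=\Theta_0(\sigma),\qquad\sigma=\sigma_U(S).$$

*On $[0,\beta]$, $w=0$ and $\Theta_0$ is constant. On $(\beta,r_*]$, $\Theta_0'<0$.*

*Proof.* With $\tau=\langle D,Z\rangle/r$,

$$\nabla g(Z)=Z-I-\omega'(\tau)D,\qquad\nabla^2g(Z)[E,E]=\|E\|^2-\omega''(\tau)\langle D,E\rangle^2/r.$$

The matrix $D$ has $r_*$ eigenvalues equal to $\nu\ge1$, and the rest equal $-1$. For $\operatorname{rank}E\le r+r_*$, von Neumann's trace inequality gives

$$\langle D,E\rangle^2\le(r_*\nu^2+r)\|E\|^2=2r\|E\|^2.$$

The restricted curvature of $g$ therefore lies in $[1-2\lambda,1]$, and $(1+\delta_1)(1-2\lambda)=1-\delta_1$. At $Z=M$ we have $\tau=1/\delta_*$, so $\nabla g(M)=D-D=0$.

The inner problem minimizes $g$ subject to $P_SZ=Z$. Its optimality condition $P_S\nabla g(Z)=0$ says that $Z=P_S(I+wD)$, where

$$w=\omega'(\tau_0+kw),\qquad\tau_0=-1+\frac{(1+\nu)\sigma}r,\qquad k=1+\frac{(\nu^2-1)\sigma}r<2.$$

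As $\lambda k<1$, this equation has a unique solution, which is smooth in $\sigma$. The solution vanishes exactly when $\omega'(\tau_0)=0$, that is, when $\sigma\le\beta$. The optimal value is

$$\Theta_0(\sigma)=\tfrac12(d-r)+r\big(\tfrac12kw^2-\omega(\tau_0+kw)\big).$$

The partial derivative of this expression in $w$ vanishes at the solution. Hence

$$\Theta_0'=-(1+\nu)w-\tfrac12(\nu^2-1)w^2,$$

which proves the remaining claims. ∎

### 3.2 Restoring the Landscape: A Chain of Twists

**Second question.** *Can the plateau be removed, so that elimination yields exactly the critical point structure of (3)?*

Fix an integer $\ell\ge1$. Draw independent uniformly distributed frames $U_0,\dots,U_\ell$, and use $U=U_\ell$ in the definition of $g$.

Let $\Pi_i$ project onto $\operatorname{col}U_{i-1}+\operatorname{col}U_i$, which almost surely has dimension $2r_*$. Some rotation of this space maps $\operatorname{col}U_i$ onto $\operatorname{col}U_{i-1}$. Write it as $e^{\Omega_i}$, where $\Omega_i=\Pi_i\Omega_i\Pi_i$ is skew-symmetric, has operator norm at most $\pi$, and is a measurable function of $(U_{i-1},U_i)$.

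Take a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\beta/2]$ and $1$ on $[\beta,\infty)$. Define

$$T_i(S)=\exp\big(\vartheta(\operatorname{tr}\Pi_iP_S)\,\Omega_i\big)S,\qquad\Phi=T_1\circ\cdots\circ T_\ell,\qquad\rho(S)=\sigma_{U_0}(\Phi(S)).$$

Since $\Omega_i$ commutes with $\Pi_i$, the map $T_i$ preserves $\operatorname{tr}\Pi_iP_S$. Replacing $\Omega_i$ by $-\Omega_i$ therefore gives its inverse, and $\Phi$ is a diffeomorphism of $\mathrm{Gr}(r,d)$.

If either $\sigma_{U_i}(S)$ or $\sigma_{U_{i-1}}(T_iS)$ is at least $\beta$, then $\operatorname{tr}\Pi_iP_S\ge\beta$. In that case $T_iS=e^{\Omega_i}S$, and the two overlaps are equal. Applying this along the chain gives

$$\rho(S)=\sigma_U(S)\quad\text{whenever either side is at least }\beta.\tag{4}$$

We next turn $\rho$ into a perturbation of the loss. The following choices do not depend on the frames.

- Choose $\beta'\in(\beta,r_*)$ such that $w\le1/2$ on $[0,\beta']$.
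- Choose a smooth $\Psi$ with $\Psi'<0$ on $(-\infty,\beta')$ and $\Psi=0$ on $[\beta',\infty)$.
- Let $\mathcal O$ be the open set of matrices whose $r$-th singular value exceeds the $(r+1)$-st. On $\mathcal O$, the leading $r$-dimensional left singular space $\mathsf S(Z)$ is smooth in $Z$.
- Let $\mathcal K\subset\mathcal O$ be the compact set of rank-$r$ matrices whose nonzero singular values lie in $[1/2,1+\nu]$. Choose a smooth $\chi$, compactly supported in $\mathcal O$, that equals $1$ near $\mathcal K$.

The hard loss is

$$f=(1+\delta_1)(g+\mu p),\qquad p(Z)=\chi(Z)\,\Psi\big(\rho(\mathsf S(Z))\big),\tag{5}$$

with $p=0$ outside $\mathcal O$. The function $p$ is jointly smooth in $Z$ and the parameters $U_0,\Pi_i,\Omega_i$, and these parameters range over a compact set. We can therefore fix $\mu>0$, independently of the frames, such that

$$(1+\delta_1)\,\mu\,\|\nabla^2p(Z)\|_{\rm op}\le\delta-\delta_1\qquad\text{for all }Z.\tag{6}$$

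**Theorem 1 (The Ideal Landscape).** *Every loss (5) belongs to $\mathcal F(\delta)$ and has target $M=(1+\nu)P_U$. Moreover:*

*(i) Its inner solution is $Z(S)=Z_g(S)$, and*

$$\varphi=\Theta\circ\varphi^\circ\circ\Phi,\qquad\varphi^\circ(S)=\tfrac12\|(I-P_S)P_{U_0}\|^2,$$

*for a smooth $\Theta$ with $\Theta'>0$. In particular, $\Phi$ matches the stationary points of $\varphi$ with those of $\varphi^\circ$ and preserves their Hessian inertia.*

*(ii) At every stationary point of $F$ with $XY^T\ne M$, the Hessian has a negative eigenvalue.*

*Proof.* We first show that

$$p\text{ vanishes near }Z=UAA^TU^T\text{ for every }A\in\mathbb R^{r_*\times r}.\tag{7}$$

If $\operatorname{rank}Z<r$, then $Z$ is outside the support of $\chi$. Otherwise $\mathsf S(Z)=\operatorname{col}U$, and (4) gives $\rho(\mathsf S(Z))=r_*>\beta'$. This proves (7). Hence $\nabla f(M)=0$, and (6) with Proposition 1 gives $f\in\mathcal F(\delta)$.

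*(i)* Fix $S$, and restrict $p$ to the linear space $\{Z:P_SZ=Z\}$. There it equals $\chi(Z)\Psi(\rho(S))$.

If $\rho(S)\ge\beta'$, this restriction is zero. If $\rho(S)<\beta'$, then $\sigma_U(S)<\beta'$ by (4), so $w\le1/2$. The eigenvalues of $I+wD$ then lie in $[1/2,1+\nu]$, and so $Z_g(S)\in\mathcal K$.

In both cases the restriction equals the constant $\Psi(\rho(S))$ near $Z_g(S)$. Thus $Z_g(S)$ is stationary for the inner problem of $f$, and strong convexity makes it the solution.

Since $\Theta_0$ is constant on $[0,\beta]$, (4) gives $\Theta_0(\sigma_U(S))=\Theta_0(\rho(S))$ for every $S$. Therefore

$$\varphi(S)=(1+\delta_1)(\Theta_0+\mu\Psi)(\rho(S)).$$

Both $\Theta_0'$ and $\Psi'$ are nonpositive. The first is negative above $\beta$ and the second below $\beta'>\beta$, so $(\Theta_0+\mu\Psi)'<0$ on $[0,r_*]$. Substituting $\rho=r_*-2\varphi^\circ\circ\Phi$ gives the stated formula. At corresponding stationary points, the two Hessians are congruent up to the positive factor $\Theta'$.

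*(ii)* We first recall why $\varphi^\circ$ has negative curvature at every stationary point that is not a global minimum. Stationarity means that $P_S$ commutes with $P_{U_0}$. If $\operatorname{col}U_0\not\subset S$, there are then unit vectors $u\in\operatorname{col}U_0\cap S^\perp$ and $x\in S\cap(\operatorname{col}U_0)^\perp$. Rotating $x$ toward $u$ by an angle $\theta$ lowers $\varphi^\circ$ by $\frac12\sin^2\theta$.

Now let $(X,Y)$ be stationary for $F$ with positive semidefinite Hessian. Suppose that $X$ has full rank. Then $Y=Y^*(X)$, and $\operatorname{col}X$ is stationary for $\varphi$ with positive semidefinite Hessian. By (i) it minimizes $\varphi$, so $XY^T=M$ by (2).

Suppose instead that $Xv=0$ for a unit vector $v$. The Hessian of $F$ in the direction $(t\,av^T,\,bv^T)$ equals $2t\,a^T\nabla f(XY^T)b+O(t^2)$. This is nonnegative for all $a,b,t$, so $\nabla f(XY^T)=0$. Integrating (1) along the segment from $M$ to $XY^T$ gives $XY^T=M$. ∎

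**Remark 1.** The global maxima found by Gan et al. persist, as $\Phi^{-1}\{S:S\perp\operatorname{col}U_0\}$, and each comes from a strict saddle of $F$. The slopes and curvatures on the former plateau are extremely small. An analysis based on inertia cannot detect this, because inertia records only signs.

### 3.3 Counting Queries: One Link at a Time

**Third question.** *Does this landscape help any algorithm that works on the reduced problem?*

**Theorem 2 (Exponential Lower Bound).** *Let $d\ge64r/\gamma$ and $\Lambda=\gamma d\sqrt{rr_*}$. Put $n=\lfloor e^{\Lambda/256}\rfloor$, and draw $f$ from (5) with $\ell=n+2$. For every elimination algorithm that makes at most $n$ queries, the output $\widehat Z$ satisfies*

$$\Pr\big[\|\widehat Z-M\|\le0.9\,\|M\|\big]\le5e^{-\Lambda/128}.$$

*Proof.* We may assume that exactly $n$ queries are made. For $1\le t<\ell$, define the truncated loss

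$$f_t(Z)=(1+\delta_1)\Big(\tfrac12\|Z-I\|^2+\mu\,\chi(Z)\,\Psi\big(\sigma_{U_0}(T_1\circ\cdots\circ T_t(\mathsf S(Z)))\big)\Big).$$

It depends only on $U_0,\dots,U_t$. Call $S$ *$t$-quiet* if

$$\operatorname{tr}\Pi_iP_S<\beta/2\qquad\text{for all }i=t+1,\dots,\ell.$$

Suppose that $S$ is $t$-quiet. Then $T_{t+1},\dots,T_\ell$ are the identity near $S$. Also $\sigma_U(S)\le\operatorname{tr}\Pi_\ell P_S<\beta/2$. It follows that $Z(S)=P_S$ and $\langle D,P_S\rangle/r<-1+\gamma/2$, so the term containing $\omega$ vanishes near $P_S$. Consequently $f=f_t$ on a neighborhood of $Z(S)=P_S$.

Consider an idealized run in which the $t$-th query $S_t$ is answered with $P_{S_t}$ and the derivatives of $f_t$ there. Let $S_{n+1}$ be an $r$-dimensional space containing the columns of its output, chosen as a function of that output. If each $S_t$ is $t$-quiet, induction shows that the true run with the same internal randomness coincides with the idealized one. In that case

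$$\|\widehat Z-M\|^2\ge\|(I-P_{S_{n+1}})M\|^2=\Big(1-\frac{\sigma_U(S_{n+1})}{r_*}\Big)\|M\|^2>\frac78\|M\|^2,$$

and the algorithm fails.

In the idealized run, $S_t$ depends only on $U_0,\dots,U_{t-1}$ and the internal randomness. For $i>t$, the projector $\Pi_i$ is independent of these and is uniformly distributed with rank $2r_*$. Lemma A in the appendix gives

$$\Pr[\operatorname{tr}\Pi_iP_{S_t}\ge\beta/2]\le2^{rr_*}e^{-(d-2r_*)\beta/8}\le e^{-\Lambda/64}.$$

The last step uses $rr_*\le\Lambda/64$, $d-2r_*\ge63d/64$ and $\beta\ge\gamma\sqrt{rr_*}/4$. There are at most $\ell^2/2\le5e^{\Lambda/128}$ pairs $t<i$, and a union bound completes the proof. ∎

**Remark 2.** By averaging, every algorithm has a fixed instance on which the same bound holds. For fixed $\delta$ and $r/r_*$, the exponent has the optimal order $dr_*$. Indeed, the frames have an $\varepsilon$-net in operator norm of size $(3/\varepsilon)^{dr_*}$. Query a subspace containing the columns of each member, and keep the smallest value. By (2), the relative error is at most $\varepsilon\sqrt{(1+\delta)/(1-\delta)}$.

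### 3.4 The Joint Method: A Useful Saddle

**Fourth question.** *Are these problems hard in themselves, or only after elimination?*

**Theorem 3 (Joint Descent Succeeds).** *Fix $\eta\in(0,1)$ and put $h=1/(3(1+\nu))$. There is $C=C(\delta,r,r_*,\eta)$, independent of $d$ and $\ell$, with the following property. Let $f$ be any loss (5), let $0<\varepsilon\le1/2$, and let $0<\alpha\le(\varepsilon/d)^C$. Run gradient descent on $F$ with step $h/(1+\delta_1)$, starting from independent $N(0,\alpha^2)$ entries. With probability at least $1-\eta$, one of the first $C\log(1/\alpha)$ iterates satisfies $\|XY^T-M\|\le\varepsilon$.*

*Proof.* Constants $C$ may change from line to line, and depend only on $\delta,r,r_*,\eta$. Write $z=(X,Y)$, $\bar f=g+\mu p$ and $\bar F(z)=\bar f(XY^T)$. The iteration is $z\mapsto z-h\nabla\bar F(z)$.

*Step 1: the saddle at the origin.* Put $H=-\nabla\bar f(0)=I+\omega'(0)D$. Since $\omega'(0)=1-\lambda/\delta_*\in(0,1)$, the eigenvalue of $H$ on $\operatorname{col}U$ is

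$$a=1+\nu\,\omega'(0)=(1-\lambda)(1+\nu)>1,$$

and its other eigenvalue is $1-\omega'(0)\in(0,1)$. Note that $ha=(1-\lambda)/3\in[1/6,1/3]$.

Define $\mathcal H(X,Y)=(HY,HX)$. Its top eigenvalue is $a$, with eigenspace

$$\mathcal V=\{(UA,UA):A\in\mathbb R^{r_*\times r}\}.$$

Thus $I+h\mathcal H$ has norm $1+ha$. On $\mathcal V^\perp$ its norm is at most $q(1+ha)$, for some $q<1$ independent of $d$.

For $E,E'$ of rank at most $2r$, the formula for $\nabla^2g$ and (6) give $|\nabla^2\bar f(Z)[E,E']|\le C\|E\|\|E'\|$. In particular, $\|\nabla\bar f(Z)+H\|_{\rm op}\le C\|Z\|$ when $\operatorname{rank}Z\le r$. With $Z=XY^T$ and $\dot Z=\dot XY^T+X\dot Y^T$,

$$\nabla^2\bar F(z)[\dot z,\dot z]=2\langle\nabla\bar f(Z),\dot X\dot Y^T\rangle+\nabla^2\bar f(Z)[\dot Z,\dot Z].$$

It follows that

$$\|\nabla^2\bar F(z)+\mathcal H\|_{\rm op}\le C\|z\|^2,\qquad\|\nabla\bar F(z)+\mathcal Hz\|\le C\|z\|^3.\tag{8}$$

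*Step 2: the dynamics on $\mathcal V$.* On $\mathcal V$, the perturbation $p$ has no effect by (7), and the argument of $\omega$ is $\nu\|A\|^2/r\ge0$. So $\mathcal V$ is invariant, with

$$A^+=A+h\big((a+\lambda\|A\|^2/r_*)I-AA^T\big)A.$$

Let $s_1,\dots,s_{r_*}$ be the singular values of $A/\sqrt{1+\nu}$. Then

$$s_i^+=s_i\Big(1+\frac{\theta-s_i^2}3\Big),\qquad\theta=1-\lambda+\frac\lambda{r_*}\sum_js_j^2.\tag{9}$$

Suppose that all $s_i\in(0,1]$, so that $\theta\in(0,1]$. The map $s\mapsto s(1+(\theta-s^2)/3)$ is increasing on $[0,1]$ and maps this interval into itself. Hence the $s_i$ stay in $(0,1]$ and keep their order. For $\zeta=\min_is_i$, the ratios $s_i/\zeta$ do not increase, and

$$\zeta^+\ge\zeta\big(1+ha(1-\zeta^2)\big).\tag{10}$$

Thus $\zeta_k$ grows geometrically until it reaches $1/2$, and afterwards $1-\zeta_k$ decays geometrically. The first time $k_1$ at which $\zeta_k\ge1-\varepsilon$ satisfies

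$$k_1\le C\log\frac1{\zeta_0\varepsilon},\qquad\sum_{k<k_1}\zeta_k^2\le C\log\frac1\varepsilon.\tag{11}$$

*Step 3: nearby trajectories.* Let $\bar z_k$ be a trajectory as in Step 2 with $\|\bar z_0\|\le C\zeta_0$. Then $\|\bar z_k\|\le C\zeta_k$ for all $k$. Let $z_k$ be another trajectory, and put $e_k=\|z_k-\bar z_k\|$. As long as $e_k\le\zeta_k$, (8) and (10) give

$$e_{k+1}\le(1+ha+C\zeta_k^2)e_k,\qquad\frac{e_{k+1}}{\zeta_{k+1}}\le(1+C\zeta_k^2)\frac{e_k}{\zeta_k}.$$

By (11), the product of these last factors up to time $k_1$ is at most $\varepsilon^{-C_1}$ for a constant $C_1$. Put $\xi=\varepsilon^{C_1+1}$. If $e_0\le\xi\zeta_0$, induction gives $e_k\le\varepsilon\zeta_k$ for all $k\le k_1$. At time $k_1$ we then have $\|XY^T-M\|\le C\varepsilon$.

*Step 4: alignment from a random start.* Write $z_0=\alpha\Gamma$ with $\Gamma$ standard Gaussian. Its projection onto $\mathcal V$ is $\Gamma_{\mathcal V}=(UA,UA)$, where $A$ has independent $N(0,1/2)$ entries. With probability at least $1-\eta$, we have $\|\Gamma\|\le C\sqrt d$ and all singular values of $A$ lie in $[1/C,C]$.

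Compare $z_k$ with the linear iterates $v_k=(I+h\mathcal H)^kz_0$. While $\|z_k\|\le1$, (8) gives

$$\|z_{k+1}\|\le C\|z_k\|,\qquad\|z_{k+1}-v_{k+1}\|\le2\|z_k-v_k\|+C\|z_k\|^3.$$

Therefore, as long as $C^{k+1}\alpha\sqrt d\le1$,

$$\big\|z_k-\alpha(1+ha)^k\Gamma_{\mathcal V}\big\|\le\alpha(1+ha)^k\big(Cq^k\sqrt d+C^{k+1}\alpha^2d^{3/2}\big).$$

Take $k_0=\lceil C_2\log(d/\xi)\rceil$ with $C_2$ large, and then require $\alpha\le(\xi/d)^{C_3}$ with $C_3$ large. The points $z_{k_0}$ and $\alpha(1+ha)^{k_0}\Gamma_{\mathcal V}$ then satisfy the hypotheses of Step 3, with $\zeta_0\ge\alpha/C$. Moreover $k_0+k_1\le C\log(1/\alpha)$. Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

**Remark 3.** With $\alpha=(\varepsilon/d)^C$, the joint method uses $O(\log(d/\varepsilon))$ gradients. It succeeds because the origin is a strict saddle whose most unstable directions point to the target. That saddle has $X=0$, so it has no counterpart on the Grassmannian. A spectral initialization would also find the target. It requires $\nabla f(0)$, which is information from outside the reduced problem.

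### 3.5 Sharpness: Below the Threshold

**Fifth question.** *Can the same separation occur for a smaller $\delta$?*

The next theorem rules this out for $\delta<\delta_*$. It is an algorithmic form of the landscape theorems of R. Zhang (2025) and McRae and Zhang (2026), and the use of the Eckart–Young theorem follows the former. The update is a variant of singular value projection (Jain, Meka and Dhillon, 2010).

**Theorem 4 (Fast Elimination below $\delta_*$).** *For $\delta<\delta_*$ there is a deterministic elimination algorithm whose queries satisfy, for every $f\in\mathcal F(\delta)$ and every start $S_0$,*

$$\|Z(S_k)-M\|^2\le\frac{1+\delta}{1-\delta}\Big(1-\frac{(\delta_*-\delta)^2}{16}\Big)^k\|M\|^2.$$

*Proof.* Put $L=1+\delta$. At the current subspace $S$, let $Z=Z(S)$ and $G=\nabla f(Z)$, so that $P_SG=0$. Take singular value decompositions

$$Z=\sum_{i=1}^rs_ia_ib_i^T,\qquad Q=\sum_{i=1}^rb_ib_i^T,\qquad G(I-Q)=\sum_ig_ia_i'b_i'^T.$$

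Here the $a_i$ form a basis of $S$, the $s_i\ge0$ are in increasing order, and the $g_i$ are in decreasing order. Set

$$A=\|GQ\|,\qquad B=\Big(\sum_{i\le r_*}(g_i^2-L^2s_i^2)_+\Big)^{1/2}.$$

*The step.* Consider two matrices of rank at most $r$:

$$Z_1=Z-\frac{GQ}L,\qquad Z_2=Z-\sum_{i\le r_*:\ g_i>Ls_i}\Big(s_ia_ib_i^T+\frac{g_i}La_i'b_i'^T\Big).$$

Condition (1) applies along the segment from $Z$ to either one. Using $P_SG=0$, it gives

$$f(Z_1)\le f(Z)-\frac{A^2}{2L},\qquad f(Z_2)\le f(Z)-\frac{B^2}{2L}.$$

The algorithm takes $Z_1$ if $A\ge B$ and $Z_2$ otherwise. It then queries a subspace containing the columns of that matrix.

*The error bound.* Put $E=Z-M$. We claim that

$$(\delta_*-\delta)\|E\|\le A+B.\tag{12}$$

Let $M_\perp=(I-P_S)M(I-Q)$ have singular values $m_1\ge\dots\ge m_{r_*}\ge0$. Put $m=\|M_\perp\|$ and $e=\|E+M_\perp\|$. Since $(I-P_S)(E+M_\perp)(I-Q)=0$, we have $\|E\|^2=e^2+m^2$.

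The singular values of $Z+M_\perp$ are the $r+r_*$ numbers $s_i$ and $m_j$, together with zeros. By the Eckart–Young theorem, $e^2=\|Z+M_\perp-M\|^2$ is at least the sum of the $r$ smallest squares among these numbers. Because the two lists are oppositely ordered, the $r_*$ smallest numbers are $t_i=\min(s_i,m_i)$ for $i\le r_*$. Hence

$$e^2\ge\nu^2\sum_{i\le r_*}t_i^2.$$

Let $b^2=\sum_{i\le r_*}(m_i-g_i)_+^2$ with $b\ge0$. We have $m_i\le(m_i-g_i)_++(g_i-Ls_i)_++Lt_i$ and $L/\nu\le(1-\delta_*^2)/\delta_*$. Therefore

$$\delta_*m\le\delta_*(b+B)+(1-\delta_*^2)e.$$

By Cauchy–Schwarz, $\delta_*^2m^2\le(b+B)^2+(1-\delta_*^2)e^2$. Adding $\delta_*^2e^2$ and taking square roots gives

$$\delta_*\|E\|\le\sqrt{e^2+b^2}+B.\tag{13}$$

Let $\Pi$ project onto $S+\operatorname{col}M$. All matrices with columns in this space have rank at most $r+r_*$. Integrating (1) from $M$ to $Z$ thus gives $\|\Pi G-E\|\le\delta\|E\|$.

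The matrix $G'=\Pi G(I-Q)$ satisfies $G'=(I-P_S)G'(I-Q)$, and its $i$-th singular value is at most $g_i$. The Frobenius distance between two matrices is at least the distance between their ordered singular values (Mirsky's inequality). Hence

$$\sqrt{e^2+b^2}\le\sqrt{e^2+\|G'+M_\perp\|^2}=\|G'-E\|\le\delta\|E\|+A.$$

Together with (13), this proves (12).

*The rate.* By (12) and (2), each query lowers $\varphi$ by at least

$$\frac{(\delta_*-\delta)^2\|E\|^2}{8L}\ge\frac{(\delta_*-\delta)^2}{16}\big(\varphi(S)-f(M)\big).$$

Since $\varphi(S_0)\le f(0)$, a final use of (2) gives the theorem. ∎

## 4 Examples: Rank-One Factorization

### 4.1 A General Loss

Take $r=r_*=1$ and any $\delta\in(1/2,1)$. The inner problem then has condition number at most $(1+\delta)/(1-\delta)$, which can be arbitrarily close to $3$.

By Theorem 1, the reduced function has one minimum on projective space and one ridge of global maxima. It has no other stationary points. Every saddle of $F$ with $x\ne0$ has become a global maximum, so the conversion of saddles is complete. By Theorems 2 and 3, elimination has nonetheless raised the cost of reaching a fixed accuracy from $O(\log d)$ gradients to $e^{\Omega(d)}$ queries.

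### 4.2 A Least-Squares Loss

The loss (5) is neither quadratic nor convex on the full matrix space in high dimension. For a quadratic loss, a query bound like Theorem 2 is impossible. Local descent methods can still be separated from the joint method.

For a unit vector $u$, put $P=uu^T$. For $K>1$, put $b=(K-1)/3$ and

$$\mathcal Q_u(E)=\|E\|^2+(K-1)\big(\|PE(I-P)\|^2+\|(I-P)EP\|^2\big)+b(\operatorname{tr}E)^2.$$

We minimize $F(x,y)=\frac12\mathcal Q_u(xy^T-P)$. In a basis containing $u$, this is a weighted factorization problem with one extra linear measurement.

If $\operatorname{rank}E\le2$, then $(\operatorname{tr}E)^2\le3(\|PEP\|^2+\|(I-P)E(I-P)\|^2)$. Hence $\|E\|^2\le\mathcal Q_u(E)\le K\|E\|^2$, and after rescaling the RIP constant is at most $\delta=(K-1)/(K+1)$.

**Proposition 2 (The Ridge Becomes a Valley).** *Let $K>(3+\sqrt{13})/2$, that is, $\delta>(\sqrt{13}-2)/3\approx0.535$. There is $c_0\in(0,1/4]$, depending only on $K$, such that the following hold.*

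*(i) For every distribution of the unit starting vector $x_0$, there is a $u$ for which the following event has probability at least $1-\sqrt2\,e^{-(d-1)c_0^2/4}$. Every sequence of unit vectors starting at $x_0$, with nonincreasing $\varphi$ and $\|x_{k+1}-x_k\|\le c_0$, satisfies $|u^Tx_k|\le c_0$ for all $k$.*

*(ii) For every $u$, joint gradient descent with step $1/(3(1+b))$ satisfies the conclusion of Theorem 3.*

*Proof.* (i) Write $x=cu+tv$, where $v\perp u$ is a unit vector and $c^2+t^2=1$. Components of $y$ outside the span of $u$ and $v$ only increase $F$, so take $y=y_1u+y_2v$. Put $A=c^2+Kt^2$, $B=t^2+Kc^2$ and $R=1-c^2/A$. Then

$$2F=R+A(y_1-c/A)^2+By_2^2+b\big(c(y_1-c/A)+ty_2-R\big)^2.$$

Minimizing over $y_1$ and $y_2$ gives

$$2\varphi=R+\frac{R^2}{1/b+c^2/A+t^2/B}.$$

With $J=1+1/b$, the derivative of this expression with respect to $c^2$ at zero is $(K^2-(J+1)^2)/(KJ^2)$. It is positive exactly when $K^2-3K-1>0$, which is our hypothesis.

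Choose $c_0$ so that $\varphi$ is strictly increasing in $|c|$ on $[0,2c_0]$. If $|u^Tx_k|\le c_0$, the step bound gives $|u^Tx_{k+1}|\le2c_0$. Descent then forces $|u^Tx_{k+1}|\le|u^Tx_k|$.

For uniformly random $u$, Lemma A bounds $\Pr[|u^Tx_0|>c_0]$ by $\sqrt2\,e^{-(d-1)c_0^2/4}$. Some fixed $u$ therefore satisfies the same bound.

(ii) Here $H=P+bI$, whose top eigenvalue $a=1+b$ is separated from the rest by a gap of $1$. The bounds (8) hold with constants depending only on $K$. The line $\mathcal V=\{(su,su)\}$ is invariant, and the iteration on it is $s^+=s(1+(1-s^2)/3)$. This is (9) with $\lambda=0$, so the rest of the proof of Theorem 3 applies unchanged. ∎

## 5 Conclusion

The conversion of saddles into maxima does not, by itself, guarantee that elimination is competitive with the joint method. For every $\delta>\delta_*$, elimination can produce the ideal critical point structure from a well-conditioned inner problem and still make the problem exponentially harder. For $\delta<\delta_*$, a dimension-free linear rate is always available. The information lost in our examples sits at a saddle point that elimination removes.

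These are worst-case results, and they do not contradict the good performance of VarPro on typical data. The joint guarantee uses a small initialization. We have not settled the boundary case $\delta=\delta_*$. For least-squares losses, we do not know whether the failure in Proposition 2 can occur for $\delta$ between $1/2$ and $(\sqrt{13}-2)/3$.

## Appendix A

**Lemma A.** *Let $S\in\mathrm{Gr}(r,d)$ be fixed, and let $\Pi$ be a uniformly random orthogonal projector of rank $m<d$. For $t>0$,*

$$\Pr[\operatorname{tr}\Pi P_S\ge t]\le2^{rm/2}e^{-(d-m)t/4}.$$

*Proof.* Let $\Gamma=WR$ be the QR decomposition, with positive diagonal, of a standard Gaussian $d\times m$ matrix. Then $W$ is uniformly distributed and independent of $R$, so we may take $\Pi=WW^T$.

The matrix $\mathbb ER$ is diagonal. Its entries are the means of chi variables with $d,\dots,d-m+1$ degrees of freedom. A chi variable has variance at most $1$, so each of these means is at least $\sqrt{d-m}$.

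Let $X$ be an orthonormal basis of $S$. Then

$$\|X^T\mathbb E[\Gamma\mid W]\|^2\ge(d-m)\operatorname{tr}\Pi P_S.$$

Jensen's inequality gives

$$\mathbb E\,e^{(d-m)\operatorname{tr}(\Pi P_S)/4}\le\mathbb E\,e^{\|X^T\Gamma\|^2/4}=2^{rm/2},$$

and Markov's inequality completes the proof. ∎
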